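\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\p}{\mathbb{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{Formal Privacy under Arbitrary Public Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a statistic $Z$ has been published without noise, the Wasserstein exponential mechanism of Seeman, Reimherr, and Slavkovi\'c protects further releases in the sense of Pufferfish privacy conditional on $Z$ ($\epsilon$-TP). It inflates the sensitivity of differential privacy (DP) to a transport radius $\Delta_z$, which a single public bit can make proportional to the database size $n$. In this paper, we obtain the same pure guarantee with explicit radii that hold for any form of $Z$. We assume that records are independent a priori and that the observed value has surprisal at most $b$. First, we prove that radius $1+\sqrt{2nb}$ always suffices. Next, if $Z$ ignores the order of the records and each protected attribute is shared by $m$ individuals on average, we reduce the radius to $O(b\sqrt{n/m})$, and to $O(\sqrt{n/m})$ once $m$ exceeds a multiple of $b/\epsilon^2$. For common attributes, such public information therefore costs only a constant factor over DP. We then prove matching lower bounds for private selection, valid for every $\epsilon$-TP mechanism when the privacy error exceeds the sampling error. Finally, we show that the constant $\sqrt2$ is sharp and that the best radius drops by a factor of order $b$ at $m=(16+o(1))b/\epsilon^2$.
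\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dwork2006} accounts for releases that have been randomized. Most databases also give rise to releases that have not: mandated totals, quantiles, test decisions, fitted models, and tuning choices. Conditioning on such public information makes the records dependent, and a DP release can then reveal much more about one person than its budget suggests \citep{kifer2011}.

\citet{seeman2022} formalized this setting through $\epsilon$-TP, which imposes Pufferfish privacy \citep{kifer2014} conditionally on the public value $Z=z$. Their main theorem shows that the exponential mechanism \citep{mcsherry2007} is $\epsilon$-TP if its sensitivity is computed over all pairs of databases within distance $\Delta_z$. Here $\Delta_z$ is the largest $\infty$-Wasserstein distance between the laws of the database given $z$ and given either of two competing secrets.

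Two difficulties remain. Evaluating $\Delta_z$ means solving a transport problem in $n$ dimensions for every prior under consideration. Moreover, $\Delta_z$ responds to events of arbitrarily small probability. An announcement that everyone expected can raise it from $1$ to a constant fraction of $n$, at which point the mechanism no longer estimates a proportion consistently. Our goal is a calibration that depends on how surprising the public information was, whatever its functional form.

\subsection{Contributions}

We work with independent priors conditioned on $Z=z$, the class obtained by adding public information to the Pufferfish semantics of DP. 1) We give three explicit radii that can replace $\Delta_z$, for the exponential mechanism and for every other pure DP mechanism (Theorem~\ref{thm:main}). 2) We deduce that, for iid priors and common attributes, any permutation-invariant public information costs a factor independent of $n$ (Corollary~\ref{cor:iid}). In Example~\ref{ex:band} this factor is below $17$, while $\Delta_z$ and later calibrations grow linearly in $n$. 3) We prove that each of the three radii has the optimal order among all $\epsilon$-TP mechanisms, once the privacy error exceeds the sampling error (Theorem~\ref{thm:lower}). 4) We find the exact leading constant for unrestricted public information and the exact threshold between the last two radii (Theorem~\ref{thm:sharp}).

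{\bf Broader Impacts:} A curator can apply these results to existing DP software by dividing the budget by a number given in closed form. The guarantee covers what the noisy release adds to $Z$. It cannot undo a disclosure made by $Z$ itself.

\subsection{Related literature}

The closest result is the theorem of \citet{seeman2022}, which extends the Wasserstein mechanism of \citet{song2017}. \citet{ding2022} and \citet{yang2026} reduce the noise by averaging over a transport plan. \citet{pierquin2024} and \citet{ding2026} study R\'enyi relaxations, whereas we retain the pure guarantee. \citet{bai2026} convert DP mechanisms to Pufferfish through influence curves, extending the Markov quilts of \citet{song2017}. These calibrations require a computation on the conditional laws of the database. The quantity that we bound is the multiplicative Kantorovich distance of \citet{chatzikokolakis2014} between those laws.

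Work on exact invariants either treats particular count constraints or restricts the DP inequality to databases that agree with $z$ \citep{kifer2014,he2014,gong2020,cho2024,bailie2025}. We bound the change in an adversary's odds, with no algebraic assumption on the statistic.

Several of our tools are borrowed. Controlling a conditioned product measure by its entropy goes back to \citet{marton1986}. Our measure of surprise is a variant of pointwise maximal leakage \citep{saeidian2023}. Splitting other records into copies of the target and a remainder comes from the shuffle model \citep{balle2019,feldman2021}, and hiding in a crowd also underlies \citet{bhaskar2011} and \citet{gehrke2012}. Noise of order $\sqrt n$ is familiar from perfect generalization \citep{cummings2016,bun2023}. Our selection lower bound ends with a packing argument \citep{hardt2010}.

\section{Privacy guarantees under arbitrary public information}

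Complete proofs appear in Appendix~\ref{apx:proofs}. The database is $X\in\mcX^n$, with $\mcX$ a standard Borel space and $d$ the Hamming distance. The public information $Z$ is a discrete, possibly randomized, function of $X$. We fix its value $z$; the mechanism releasing $Y$ may depend on $z$ in any way.

\subsection{Motivation: calibration by transport}

A \emph{scenario} consists of a product prior $\pi=\pi_1\times\dots\times\pi_n$ and a likelihood $\varphi:\mcX^n\to[0,1]$ proportional to $x\mapsto\p(Z=z\mid X=x)$. It determines the conditional law $\theta_z\propto\varphi\pi$. The curator chooses a class $\Theta_z$ of scenarios and a family of protected pairs $(A_1,A_2)$ of disjoint subsets of $\mcX$. Each individual $i$ then has secret pairs $s_1=\{X_i\in A_1\}$, $s_2=\{X_i\in A_2\}$. Membership secrets are included by adding a symbol for absence to $\mcX$. As usual in Pufferfish, a pair is compared under a scenario when both secrets have positive $\theta_z$-probability, and we then call it \emph{active}.

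\begin{definition}[$\epsilon$-TP \citep{seeman2022}]
A release $Y$ satisfies $\epsilon$-TP at $z$ if, for all scenarios in $\Theta_z$, active pairs $(s_1,s_2)$, and output events $E$,
$$
e^{-\epsilon}\p(Y\in E\mid s_2,\theta_z)\le\p(Y\in E\mid s_1,\theta_z)\le e^{\epsilon}\p(Y\in E\mid s_2,\theta_z).
$$
\end{definition}

For a real-valued loss $L_x(y)$, write
$$
\sigma(r)\triangleq\sup_y\sup_{d(x,x')\le r}|L_x(y)-L_{x'}(y)|,\qquad
\Delta_z\triangleq\sup_{\theta_z,(s_1,s_2)}W_\infty\big(\theta_z(\cdot\mid s_1),\theta_z(\cdot\mid s_2)\big).
$$
\citet{seeman2022} prove that sampling from the density proportional to $\exp(-\epsilon L_X(y)/(2\sigma(\Delta_z)))$ is $\epsilon$-TP. For counts and sums, $\sigma(\Delta_z)=\Delta_z\sigma(1)$, so $\Delta_z$ is the factor by which the DP budget is divided.

\begin{definition}[Radius]
A number $\rho>0$ is an \emph{$\epsilon$-radius} for $\Theta_z$ if every $(\epsilon/\rho)$-DP mechanism satisfies $\epsilon$-TP at $z$.
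\end{definition}

By group privacy, $\Delta_z$ is an $\epsilon$-radius. Any general improvement must restrict the scenarios. If the records are fair bits and $z$ says that they are all equal, then no radius is below $n$. That prior, however, gave the observed value probability $2^{1-n}$.

\subsection{Proposal: surprisal and crowd size}

\begin{definition}
Fix a scenario and an active pair for individual $i$.
\begin{enumerate}
\item Its \emph{surprisal} is $\max_{j\in\{1,2\}}\log\big(1/\E_\pi[\varphi\mid s_j]\big)$.
\item Its \emph{crowd size} is $\sum_{j\ne i}m_j$, where $m_j\le1/2$ is the largest number such that, as measures, $\pi_j\ge m_j\big(\pi_i(\cdot\mid A_1)+\pi_i(\cdot\mid A_2)\big)$.
\end{enumerate}
The class $\Theta_z$ has surprisal at most $b$, or crowd size at least $m$, if all active pairs of all its scenarios do. It is \emph{anonymous} if its likelihoods are invariant under permutations of the records.
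\end{definition}

For iid records the crowd size is $(n-1)\min\{\pi_1(A_1),\pi_1(A_2)\}$. Tables, quantiles, maximum likelihood estimates, and statistics of a simple random subsample are all anonymous. The next lemma shows how to choose $b$.

\begin{lemma}[Typical surprisal]\label{lem:typical}
Normalize each likelihood to have supremum $1$, and let $\Lambda\triangleq\sum_z\sup_x\p(Z=z\mid X=x)$. Let $\gamma,\delta\in(0,1)$ and $X\sim\pi$. With probability at least $1-\delta$ over the value $z$, every event $s$ with $\p(s\mid Z=z)\ge\gamma\p(s)>0$ satisfies
$$\log\big(1/\E_\pi[\varphi\mid s]\big)\le\log\big(\Lambda/(\gamma\delta)\big).$$
Here $\Lambda$ is at most the number of values of $Z$, and $\Lambda\le(n+1)^{|\mcX|}$ for every anonymous $Z$ when $\mcX$ is finite.
\end{lemma}

A bound of this size thus omits only priors that $z$ has discredited and secrets that $z$ has nearly ruled out. The proof of our main theorem treats one scenario and one pair at a time, so omitted pairs do not affect the others.

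\subsection{Mechanisms calibrated to surprisal}

\begin{theorem}[Surprisal-calibrated exponential mechanism]\label{thm:main}
Let $0<\epsilon\le1$, $b\ge1$, and $B\triangleq2+\sqrt{2b}$. Suppose $\Theta_z$ has surprisal at most $b$. Then
\begin{enumerate}
\item[(i)] $\rho=1+\sqrt{2nb}$ is an $\epsilon$-radius.
\end{enumerate}
If $\Theta_z$ is also anonymous with crowd size at least $m$, then
\begin{enumerate}
\item[(ii)] $\rho=4B^2\sqrt{n/m}$ is an $\epsilon$-radius when $m\ge16B^2$;
\item[(iii)] $\rho=8+4\sqrt{n/m}$ is an $\epsilon$-radius when $m\ge64B^2/\epsilon^2$.
\end{enumerate}
In each case, for any loss and base measure $\nu_z$ for which the density
\begin{equation}\label{eq:mech}
f_X(y)\propto\exp\left(-\frac{\epsilon L_X(y)}{2\rho\,\sigma(1)}\right)
\end{equation}
is defined, one sample from it satisfies $\epsilon$-TP. With $\sigma(\lceil\rho\rceil)$ in place of $\rho\,\sigma(1)$, it satisfies $2\epsilon$-TP.
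\end{theorem}
\begin{proof}
(Sketch) The log-probability of a DP output event is Lipschitz in the database and hence concentrated under $\pi$. A change of measure with density at most $e^b$ has a limited effect on it, giving (i). Under anonymity, the odds of a secret are governed by the fraction of the crowd that shares it. We bound the relative entropy of the posterior given $z$ and \emph{any} output event, however rare. This limits how far that fraction can move, giving (iii), and how fast it moves as the output is tilted in, giving (ii).
\end{proof}

The curator may use the smallest of these radii and $\Delta_z$. Since a radius applies to all DP mechanisms, adaptively chosen releases whose DP budgets sum to $\epsilon/\rho$ are jointly $\epsilon$-TP.

The proof of (i) also applies on a general metric space. Suppose the two laws before conditioning on $z$ are within $1$-Wasserstein distance $\Delta$, and each satisfies $\E e^{g-\E g}\le e^{v\lambda^2/2}$ for all $\lambda$-Lipschitz $g$ and all $\lambda$. The same lines give radius $\Delta+\sqrt{8vb}$ for Lipschitz losses, and the resulting inequality is preserved by mixing pairs of laws. Mixing point masses ($v=0$) along an optimal coupling recovers $\Delta_z$.

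Radius (iii) does not involve $b$. Since $B^2\le12b$, we obtain the following.

\begin{corollary}[Constant cost of anonymous information]\label{cor:iid}
Let $0<\epsilon\le1$. Let $\Theta_z$ be anonymous, with iid priors giving each protected set probability at least $p$. If its surprisal is at most $b=\epsilon^2p(n-1)/768$ and $b\ge1$, then $8+5/\sqrt p$ is an $\epsilon$-radius.
\end{corollary}

The allowance is linear in $n$, while Lemma~\ref{lem:typical} asks for only $O(\log n)$ on a fixed finite record space. In this setting, pure DP procedures keep their rates in $n$ whichever anonymous statistics were published.

\subsection{Effect of one public bit on calibration}

Details for the following example are in Appendix~\ref{apx:example}.

\begin{example}[A prevalence outside a band]\label{ex:band}
Let $\epsilon\le1$ and let $n\ge4000/\epsilon^2$ be a multiple of $10$. The records are iid bits with any mean in $[0.2,0.6]$, and the curator has announced that their sum $S$ does not lie in $(0.7n,0.9n)$. Then $\Delta_z\ge n/5$. The relaxed condition of \citet{ding2022} and \citet{yang2026} requires Laplace noise of scale at least $n/7$ to release $S$. Calibration by influence requires group privacy for at least $n/5$ records. Theorem~\ref{thm:main}(iii) gives $\rho<17$, so Laplace noise of scale $17/\epsilon$ suffices.
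\end{example}

\section{Utility and optimality}

\subsection{Lower bounds for all mechanisms}

With $D$ outputs, a uniform base measure, and $\sigma(1)=1$, the Gibbs variational formula shows that \eqref{eq:mech} has expected excess loss
$$\E L_x(Y)-\min_yL_x(y)\le\frac{2\rho\log D}{\epsilon}.$$
Outside the window $b/\epsilon^2<m<768b/\epsilon^2$, Theorem~\ref{thm:main} provides $\rho=O(\rho^*)$, where
$$
\rho^*\triangleq\begin{cases}\sqrt{nb},&m\le b,\\ b\sqrt{n/m},&b<m\le b/\epsilon^2,\\ \sqrt{n/m},&m>b/\epsilon^2.\end{cases}
$$
The resulting error cannot be improved, even by a mechanism that is not DP, once it exceeds the sampling error $\sqrt{n\log D}$.

\begin{theorem}[Optimality of the three radii]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le c$, $24\le b\le cn$, $2\le D\le e^{cn}$, and $1\le m\le n/10$ with $m\notin(cb/\epsilon^2,b/\epsilon^2]$. Suppose
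$$R\triangleq\frac{\rho^*\log D}{\epsilon}\ge C\sqrt{n\log D}.$$
Then there is an anonymous class $\Theta_z$ with surprisal at most $b$ and crowd size at least $m$, and a loss on $D$ outputs with $\sigma(1)=1$, such that every $\epsilon$-TP mechanism has expected excess loss at least $c\min\{n,R\}$ on some database in the support of a $\theta_z\in\Theta_z$.
\end{theorem}
\begin{proof}
(Sketch) We build a chain of scenarios along which one output becomes the best. In each link, the public information ties the position along the chain to an imbalance in the crowd. A mechanism that distinguishes consecutive positions therefore reveals a secret.
\end{proof}

\subsection{Sharp constants}

In Theorem~\ref{thm:lower} the likelihood varies over $\Theta_z$, as $\epsilon$-TP permits. Each part of the next result needs only one known likelihood for its lower bound. The second part locates the transition inside the window $m\asymp b/\epsilon^2$.

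\begin{theorem}[Sharp constant and sharp threshold]\label{thm:sharp}
Let $n,b\to\infty$ and $\epsilon\to0$.
\begin{enumerate}
\item[(a)] Suppose $b/\log n\to\infty$ and $\sqrt{nb}/\epsilon=o(n)$. Let $\mcX=\{0,\dots,n\}$, with all pairs of distinct values protected. Let $S=\#\{j\ge2:X_j=1\}$ and $Z=\one\{X_1=S\}$, and let $\Theta_1$ contain all product priors with surprisal at most $b$. The minimum over $\epsilon$-TP mechanisms of the largest $\E|Y-S|$ over databases with $Z=1$ is
$$(1+o(1))\sqrt{2nb}/\epsilon.$$
\item[(b)] Let $m=\tau b/\epsilon^2\le n/10$ with $\tau>0$ fixed. If $\tau>16$, there is a constant $C_\tau$ such that, eventually, $C_\tau\sqrt{n/m}$ is an $\epsilon$-radius for every anonymous class with surprisal at most $b$ and crowd size at least $m$. If $\tau<16$, there is $c_\tau>0$ such that, eventually, one scenario of this kind has no $\epsilon$-radius below $c_\tau b\sqrt{n/m}$.
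\end{enumerate}
\end{theorem}

\section{Discussion}

For independent records, the worst-case cost of public information is governed by its surprisal and by the size of the crowd. Unrestricted public information forces noise on the scale of sampling error, and anonymous information costs a constant factor when the protected attributes are common. Rare attributes cost more, and Theorem~\ref{thm:lower} shows that this is inherent in the guarantee.

Our radii are worst cases over all statistics with given parameters, so $\Delta_z$ can still be smaller for a specially structured statistic. It also remains available for priors with no concentration. We have not optimized the constants in parts (ii) and (iii). For $m>b/\epsilon^2$, we do not determine the best error of mechanisms that are not DP when that error lies below the sampling error.

\appendix

\section{Proofs}\label{apx:proofs}

We use the following standard facts; see \citet{boucheron2013}. First, $\E_QW\le\KL(Q\|P)+\log\E_Pe^W$. Second, by the bounded differences inequality, if $P$ is a product measure on $\mcX^n$ and $g$ is $\lambda$-Lipschitz for $d$, then for all real $u$ and all $r\ge0$,
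\begin{equation}\label{eq:bd}
\E_Pe^{u(g-\E_Pg)}\le e^{u^2a^2/2},\qquad P(|g-\E_Pg|\ge r)\le2e^{-r^2/(2a^2)},\qquad a\triangleq\lambda\sqrt n/2.
\end{equation}
Third, the Bernoulli divergence satisfies $\kl(p\|q)\le(p-q)^2/(q(1-q))$.

\begin{lemma}\label{lem:entropy}
Let $\KL(Q\|P)\le t^2/2$ with $t>0$.
\begin{enumerate}
\item[(a)] If $g$ satisfies \eqref{eq:bd}, then $|\E_Qg-\E_Pg|\le at$.
\item[(b)] If $P(|W|\ge r)\le2e^{-\kappa r^2}$ for all $r\ge0$, then $\E_QW^2\le(t+2)^2/(2\kappa)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply the first fact to $\pm(t/a)(g-\E_Pg)$. For (b), under $P$ the variable $\kappa W^2-\log2$ is stochastically dominated by a standard exponential. Hence, for $0<u<1$,
$$\kappa\E_QW^2\le\log2+\frac{t^2/2-\log(1-u)}{u}\le\log2+\frac{t^2}{2u}+1+\frac{u}{2(1-u)}.$$
At $u=t/(1+t)$ the right side is $\log2+1+t+t^2/2\le(t+2)^2/2$.
\end{proof}

\begin{lemma}\label{lem:tail}
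If $U$ is a sum of $K$ independent fair signs and $0\le r\le K$, then $\p(U\ge r)\ge\exp(-18-4r^2/K)$.
\end{lemma}
\begin{proof}
Let $r'\in[r,r+2)$ be an attainable value of $U$. A binomial law with integer mean has that mean as a median \citep{kaas1980}. So iid signs with mean $r'/K$ satisfy $U\ge r'$ with probability at least $1/2$. Their divergence from fair signs is at most $r'^2/K$. Data processing gives $r'^2/K\ge\frac12\log(1/\p(U\ge r'))-\log2$, and $r'^2\le2r^2+8$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:typical}}

We have $\p(Z=z)=\E_\pi[\varphi]\sup_x\p(Z=z\mid X=x)$. The values $z$ with $\E_\pi\varphi<\delta/\Lambda$ therefore have total probability at most $\delta$. For any other value, $\E_\pi[\varphi\mid s]=\E_\pi[\varphi]\p(s\mid Z=z)/\p(s)\ge\gamma\delta/\Lambda$. Each term of $\Lambda$ is at most $1$. For anonymous $Z$, bounding the supremum by a sum over histograms shows that $\Lambda$ is at most the number of histograms.

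\subsection{Proof of Theorem \ref{thm:main}}

Let $\lambda=\epsilon/\rho$, $a=\lambda\sqrt n/2$, and $t=\sqrt{2b}$. Fix a $\lambda$-DP mechanism and an output event $E$. Either $\p(Y\in E\mid X=x)$ vanishes identically, and there is nothing to prove, or its logarithm $g(x)$ is bounded and $\lambda$-Lipschitz. Fix a scenario and an active pair, say for individual $1$, and put $\mu_j=\theta_z(\cdot\mid s_j)$. We show that every $\lambda$-Lipschitz $g$ satisfies
$$\mathcal L(g)\triangleq\big|\log\E_{\mu_1}e^g-\log\E_{\mu_2}e^g\big|\le\epsilon.$$

\paragraph{Part (i).}
The laws $P_j=\pi(\cdot\mid s_j)$ are product measures differing in one factor, so $|\E_{P_1}g-\E_{P_2}g|\le\lambda$. Also $d\mu_j/dP_j=\varphi/\E_{P_j}\varphi\le e^b$. Since $a\le\epsilon/(2t)\le t$, the number $q=t/a$ is at least $1$. Jensen's inequality and \eqref{eq:bd} give
$$\log\E_{\mu_1}e^g\le\frac1q\log\E_{\mu_1}e^{qg}\le\E_{P_1}g+\frac bq+\frac{qa^2}{2}=\E_{P_1}g+at.$$
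Jensen's inequality and Lemma~\ref{lem:entropy}(a) give $\log\E_{\mu_2}e^g\ge\E_{\mu_2}g\ge\E_{P_2}g-at$. The same bounds hold with the secrets exchanged. Thus $\mathcal L(g)\le\lambda+2at=\lambda(1+\sqrt{2nb})=\epsilon$.

\paragraph{Reduction to the crowd.}
Now assume anonymity. Replace $\pi_1$ by $\bar\pi=\frac12(\pi_1(\cdot\mid A_1)+\pi_1(\cdot\mid A_2))$, which leaves $\mu_1$ and $\mu_2$ unchanged. Form a random set $I$ that contains $1$, and contains each $j\ge2$ independently with probability $2m_j$. Given $I$, draw the records independently, from $\bar\pi$ for $j\in I$ and from $(\pi_j-2m_j\bar\pi)/(1-2m_j)$ otherwise. Let $P$ be the joint law of $(I,X)$. Its $X$-marginal is the modified product prior, so \eqref{eq:bd} holds and $\E_P\varphi\ge e^{-b}$. For $0\le u\le1$ define
$$
\chi=\one_{A_1}-\one_{A_2},\qquad\xi=\frac1{|I|}\sum_{j\in I}\chi(X_j),\qquad
\frac{dQ_u}{dP}=\frac{e^{ug}\varphi}{\E_P[e^{ug}\varphi]},\qquad\xi_u=\E_{Q_u}\xi.
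$$
Given $I$, exchanging $X_1$ with $X_j$ for $j\in I$ preserves both the law of $X$ and $\varphi$, and it changes $g$ by at most $2\lambda$. Averaging over $j\in I$ shows that $\E_P[e^g\varphi(1\pm\chi(X_1))]$ is within a factor $e^{2\lambda}$ of $\E_P[e^g\varphi(1\pm\xi)]$. The two are equal when $g$ is replaced by $0$. Since $(1\pm\chi(X_1))/2$ are almost surely the indicators of the two secrets,
\begin{equation}\label{eq:odds}
\mathcal L(g)\le4\lambda+2|\artanh\xi_1-\artanh\xi_0|.
\end{equation}

\paragraph{Entropy of the posterior.}
Let $t_u=\sqrt{2\KL(Q_u\|P)}$. It is finite because the density is bounded, and $t_0\le t$. Using $\log\varphi\le0$, then Jensen's inequality, then Lemma~\ref{lem:entropy}(a),
$$
\frac{t_u^2}{2}\le u\E_{Q_u}g-\log\E_P\varphi-\log\E_{Q_0}e^{ug}\le b+u(\E_{Q_u}g-\E_{Q_0}g)\le\frac{t^2}{2}+a(t_u+t).
$$
It follows that $t_u\le t+2a$. Put $w=B+2a$, so that $t_u+2\le w$ for all $u$.

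\paragraph{Motion of the crowd.}
Let $\psi(r)=1-e^{-r^2/2}$. Under $P$ and given $I$, the variable $\xi$ is an average of $|I|$ fair signs. By Hoeffding's inequality,
\begin{equation}\label{eq:crowd}
P(|\xi|\ge r)\le2\E e^{-|I|r^2/2}\le2\prod_{j\ge2}(1-2m_j\psi(r))\le2e^{-2m\psi(r)}.
\end{equation}
We have $|\xi|\le1$, and $\psi(r)\ge3r^2/8$ on $[0,1]$. Lemma~\ref{lem:entropy}(b), with $\kappa=3m/4$ for $\xi$ and $\kappa=1/(2a^2)$ for $g-\E_Pg$, gives
$$\E_{Q_0}\xi^2\le\frac{2B^2}{3m},\qquad\E_{Q_u}\xi^2\le\frac{2w^2}{3m},\qquad\E_{Q_u}(g-\E_Pg)^2\le a^2w^2.$$
We bound $|\xi_1-\xi_0|$ once by $|\xi_1|+|\xi_0|$, and once by applying Cauchy--Schwarz to $d\xi_u/du=\mathrm{Cov}_{Q_u}(g,\xi)$. This yields
$$|\xi_1-\xi_0|\le\sqrt{2/(3m)}\,\min\{w+B,\ aw^2\}.$$
If $w\le\sqrt m/2$, then $\xi_u^2\le1/6$, and on this range $2\artanh$ has slope at most $12/5$. Since $(12/5)\sqrt{2/3}<2$, Equation~\eqref{eq:odds} gives
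\begin{equation}\label{eq:key}
\mathcal L(g)\le4\lambda+\frac{2}{\sqrt m}\min\{2B+2a,\ a(B+2a)^2\}\qquad\text{whenever }B+2a\le\sqrt m/2.
\end{equation}

\paragraph{Part (ii).}
Here $B\le\sqrt m/4$ and $2a\le\sqrt m/(4B^2)\le\sqrt m/16$, so \eqref{eq:key} applies. If $a\le1/B$, then $2a\le B/2$ and the second term in the minimum is at most $\frac94B^2a$. Otherwise the first is at most $2B^2a+2a\le\frac52B^2a$. As $B\ge2$ and $m\le n$, we get $\mathcal L(g)\le\lambda(4+\frac52B^2\sqrt{n/m})\le\lambda\rho=\epsilon$.

\paragraph{Part (iii).}
Here $B\le\epsilon\sqrt m/8$ and $2a\le\epsilon\sqrt m/4$, so \eqref{eq:key} applies and
$$\mathcal L(g)\le\frac{4B}{\sqrt m}+\lambda\big(4+2\sqrt{n/m}\big)\le\frac\epsilon2+\frac\epsilon2.$$

\paragraph{The exponential mechanism.}
Mechanism \eqref{eq:mech} is $\lambda$-DP, because changing a record changes both its unnormalized density and its normalizing constant by a factor at most $e^{\lambda/2}$. With sensitivity $\sigma(\lceil\rho\rceil)$, the same reasoning shows that $g$ changes by at most $\epsilon$ over distance $\lceil\rho\rceil$. Hence $|g(x)-g(x')|\le\epsilon+\lambda d(x,x')$. The function $\tilde g(x)=\inf_{x'}\{g(x')+\lambda d(x,x')\}$ is universally measurable and $\lambda$-Lipschitz, and $g-\epsilon\le\tilde g\le g$. Therefore $\mathcal L(g)\le\epsilon+\mathcal L(\tilde g)\le2\epsilon$.

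\subsection{Proof of Theorem \ref{thm:lower}}

We take $C$ large and $c$ small; $c_1>0$ denotes an absolute constant independent of both. Let $K=4\lceil m\rceil+1\le9m$ and $N=n-K\ge n/2$. A record is either a sign or a vector in $\{0,1\}^D$, and the protected pair is $(\{+1\},\{-1\})$. Let $\xi$ be the sum of the sign records divided by $K$. Let $S_y$ count the vector records whose $y$th bit is $1$, and set $L_x(y)=n-S_y$. Then $\sigma(1)=1$.

In all our priors, the first $K$ records are iid signs and the other $N$ are vectors. For a candidate $y$ and a step $\eta$ chosen below, let $P_k$ be the law of $N$ vectors with independent bits, all fair except those in position $y$, which have mean $1/2+k\eta$. We use $0\le k\le J$ with $J\eta\le1/4$. Our likelihoods vanish unless there are exactly $K$ signs, and otherwise depend only on $(\xi,S_y)$, so they are anonymous. The class $\Theta_z$ has one scenario for each $y$ and each $0\le k<J$.

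Fix an $\epsilon$-TP mechanism and write $f(x)=\p(Y=y\mid X=x)$. The log-odds of a sign equal $2\artanh$ of its mean, and observing $Y=y$ changes them by at most $\epsilon$. The mean therefore changes by at most $\epsilon/2$. Averaging over the signs gives
\begin{equation}\label{eq:constraint}
\big|\E_{\theta_z}[f\xi]-\E_{\theta_z}[f]\E_{\theta_z}[\xi]\big|\le\frac\epsilon2\E_{\theta_z}[f].
\end{equation}

We will find a candidate $y$ and a law $Q$ on the support of some $\theta_z$ such that, when $X\sim Q$:
\begin{enumerate}
\item $\p(Y=y)\le3/4$;
\item the bits in positions other than $y$ are independent and fair;
\item $S_y\ge N/2+\Gamma$ with probability at least $0.95$, where $\Gamma\ge c_1\min\{n,R\}$.
\end{enumerate}
This suffices. By Hoeffding's inequality, with probability at least $0.95$ all other counts are at most $N/2+2\sqrt{n\log D}$. The hypotheses on $D$ and $R$ make this at most $N/2+\Gamma/2$. The excess loss is then at least $\Gamma/2$ with probability at least $0.15$, and some database attains the average.

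\paragraph{Case $m\le cb/\epsilon^2$.}
Set
$$\alpha=\min\left\{1,\tfrac18\sqrt{b/K}\right\},\qquad\eta=\tfrac1{10}\sqrt{b/N},\qquad J=\left\lfloor\min\left\{\frac1{4\eta},\frac{\alpha\log D}{4\epsilon}\right\}\right\rfloor.$$
Then $\alpha\sqrt{nb}\ge\rho^*/24$ and $\epsilon/\alpha\le24\sqrt c$. For small $c$ we have $\epsilon\le\alpha$ and $J\ge20$.

Let $H_{\pm1}$ be the law of $K$ fair signs conditioned on $\pm\xi\ge\alpha$. By Lemma~\ref{lem:tail}, these two disjoint events have a common probability $h\ge e^{-18-b/16}$. Next, $\KL(P_{k-1}\|P_k)\le16N\eta^2/3\le b/16$. Any two laws satisfy $\sum_x\min\{P(x),P'(x)\}\ge\frac12e^{-\KL(P\|P')}$ \citep[Lemma 2.6]{tsybakov2009}. Hence $\min\{P_{k-1},P_k\}$ has mass at least $\omega\triangleq\frac12e^{-b/16}$. Let $O_k$ be its normalization, let $O_0=P_0$, and put $Q_k=H_{(-1)^k}\times O_k$.

Scenario $k$ has prior $\pi=(\text{fair signs})\times P_k$ and likelihood $\varphi=h\omega(Q_k+Q_{k+1})/\pi$. We have $\varphi\le1$, because $O_k,O_{k+1}\le P_k/\omega$ and the two sign laws have disjoint supports. The conditional law is $\theta_z=(Q_k+Q_{k+1})/2$, under which each sign is fair. Thus each secret $s$ has $\E_\pi[\varphi\mid s]=2h\omega\ge e^{-18-b/8}\ge e^{-b}$. The crowd size is $(K-1)/2\ge m$.

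Let $\tilde Q_k\propto|\xi|Q_k$, whose normalizing constant does not depend on $k$, and let $G_k=\E_{\tilde Q_k}f$. Under $\theta_z$ we have $\E\xi=0$ and $|\xi|\ge\alpha$. So \eqref{eq:constraint} gives
$$|G_{k+1}-G_k|\le\frac{\epsilon}{2\alpha}(G_k+G_{k+1}),\qquad\text{and hence}\qquad G_{k+1}\le e^{2\epsilon/\alpha}G_k.$$
The law $\tilde Q_0$ does not depend on $y$, so some $y$ has $G_0\le1/D$. For that $y$, $G_J\le D^{-1/2}\le3/4$. Take $Q=\tilde Q_J$. Property 2 holds because its density with respect to fair signs and bits depends only on $(\xi,S_y)$. Since $O_J\le P_J/\omega$, the event $S_y<N/2+JN\eta-\sqrt{Nb}$ has probability at most $e^{-2b}/\omega<0.05$. Property 3 follows with $\Gamma=(J-10)N\eta\ge JN\eta/2$.

\paragraph{Case $m>b/\epsilon^2$.}
Now $\epsilon^2K\ge96$, and the hypothesis on $R$ reads $\log D\ge C^2\epsilon^2m$. Set
$$\eta=\epsilon\sqrt{K/N}\le\epsilon,\qquad J=\left\lfloor\min\left\{\frac1{4\eta},\frac{\log D}{166\epsilon^2K}\right\}\right\rfloor\ge2.$$
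Let $\pi^k$ combine iid signs of mean $(-1)^k4\epsilon$ with $P_k$, and define
$$T_k=\big\{|\xi-(-1)^k4\epsilon|\le\epsilon,\ |S_y/N-1/2-k\eta|\le\eta\big\}.$$
Hoeffding's inequality gives $\pi^k(T_k)\ge1-4e^{-\epsilon^2K/2}\ge0.95$. Scenario $k$ has prior $\pi^k$ and likelihood $\one_{T_k\cup T_{k+1}}$. For $\epsilon\le1/8$, each value of a sign has prior probability at least $1/4$. So $\E[\varphi\mid s]\ge0.8$, and the crowd size is at least $(K-1)/4\ge m$.

The variable $(-1)^k\xi$ lies in $[3\epsilon,5\epsilon]$ on $T_k$ and in $[-5\epsilon,-3\epsilon]$ on $T_{k+1}$. Its mean under $\theta_z$ is at least $\epsilon$, since $\theta_z(T_k)\ge3/4$. If $T_{k+1}$ had probability above $3/4$ given $Y=y$, the mean would fall below $-\epsilon$, contradicting \eqref{eq:constraint}. Writing $G_k=\E_{\pi^k}[f\one_{T_k}]$, we conclude that $\E_{\pi^k}[f\one_{T_{k+1}}]\le3G_k$. On $T_{k+1}$,
$$\log\frac{\pi^{k+1}}{\pi^k}\le5\epsilon K\log\frac{1+4\epsilon}{1-4\epsilon}+N\kl\big(S_y/N\,\big\|\,\tfrac12+k\eta\big)\le60\epsilon^2K+\tfrac{64}3N\eta^2\le82\epsilon^2K.$$
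Therefore $G_{k+1}\le e^{83\epsilon^2K}G_k$. The prior $\pi^0$ does not depend on $y$, so some $y$ has $G_0\le1/D$ and $G_J\le D^{-1/2}$. Take $Q=\pi^J(\cdot\mid T_J)$. Then $\p(Y=y)\le D^{-1/2}/0.95\le3/4$, property 2 is immediate, and property 3 holds with $\Gamma=(J-1)N\eta\ge JN\eta/2$.

\subsection{Proof of Theorem \ref{thm:sharp}}

\paragraph{Part (a).}
For the upper bound, add Laplace noise of scale $(1+\sqrt{2nb})/\epsilon$ to $S$ and apply Theorem~\ref{thm:main}(i).

For the lower bound, fix $\delta\in(0,1)$. Put $N=n-1$ and $\ell=\lfloor(1-\delta)\sqrt{2nb}\rfloor$. Choose integers $J$ with $\epsilon J\to\infty$ and $J\ell=o(n)$, and set $v_k=\lfloor N/2\rfloor+k\ell$ for $0\le k\le J$. In prior $k<J$, record $1$ is uniform on $\{v_k,v_{k+1}\}$ and the others are iid bits with mean $p_k=(v_k+v_{k+1})/(2N)$. For $v\in\{v_k,v_{k+1}\}$, the method of types gives, uniformly in $k$,
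$$-\log\p(S=v)\le\log(N+1)+N\kl(v/N\|p_k)=\log n+(1+o(1))\frac{\ell^2}{2N}=\big((1-\delta)^2+o(1)\big)b.$$
Conditioning on one of the bits changes $\p(Z=1)$ by a factor $1+o(1)$, since $v/N$ and $p_k$ tend to $1/2$. So these priors eventually lie in $\Theta_1$.

Given $Z=1$ and $X_1=v_k$, the bits are uniform among strings with sum $v_k$, whichever of the priors is used. Let $M_k$ be the corresponding law of $Y'=(Y-v_0)/\ell$. By $\epsilon$-TP, consecutive laws $M_k$ have likelihood ratios in $[e^{-\epsilon},e^\epsilon]$. We claim that $\max_k\E_{M_k}|Y'-k|\ge(1-o(1))/\epsilon$.

We may assume this maximum is at most $1/\epsilon$. Draw $k$ uniformly from $\{0,\dots,J\}$ and let $H=\lceil\sqrt{J/\epsilon}\rceil$. By Markov's inequality, $Y'\in[H,J-H]$ with probability at least $1-O(H/J)-1/(\epsilon H)=1-o(1)$. Given such a value of $Y'$, at least $H$ indices lie on each side of it. On either side, the posterior weights decrease by a factor at most $e^\epsilon$ per outward step. Conditionally on the side, the number of steps from the nearest index therefore dominates, in likelihood ratio order, the law proportional to $e^{-\epsilon j}$ on $\{0,\dots,H-1\}$. That law has mean $(1-o(1))/\epsilon$, proving the claim. Multiply by $\ell$ and let $\delta\to0$.

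\paragraph{Part (b), $\tau>16$.}
Use the notation from the proof of Theorem~\ref{thm:main}, with $\rho=C_\tau\sqrt{n/m}$. Then
$$w=B+2a=\epsilon\sqrt m\big(\sqrt{2/\tau}+1/C_\tau+o(1)\big)=o(\sqrt m).$$
By \eqref{eq:crowd}, Lemma~\ref{lem:entropy}(b) applies to $W=\sqrt{\psi(\xi)}$ with $\kappa=2m$. As $\psi$ is convex on $[-1,1]$, we get $\psi(\xi_u)\le\E_{Q_u}\psi(\xi)\le w^2/(4m)$. Hence $|\xi_u|\le(1+o(1))w/\sqrt{2m}$. Equation~\eqref{eq:odds} now gives
$$\mathcal L(g)\le4\lambda+(4+o(1))\frac{w}{\sqrt{2m}}\le\epsilon\left(\frac4{\sqrt\tau}+\frac7{C_\tau}+o(1)\right),$$
which is eventually below $\epsilon$ if $C_\tau$ is large.

\paragraph{Part (b), $\tau<16$.}
Choose $\delta\in(0,1/2)$ with $4(1-\delta)^2>(1+\delta)\sqrt\tau$. Take $K=2\lceil m\rceil+1$ fair protected signs, and $N=n-K$ fair signs of a second, unprotected type. Let $U$ and $V$ be the sums of the records of the two types. Put $r=(1-\delta)\sqrt{2Kb}$, $r'=\delta\sqrt{Nb}/2$, and
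$$E_\pm=\{\pm U\ge r,\ \pm V\ge r'\},\qquad\varphi=\delta\one_{E_+}+\one_{E_-}.$$
This scenario is anonymous, with crowd size at least $m$. Since $r/\sqrt K\to\infty$ and $r/K\to0$, the moderate deviation principle gives $-\log\p(U\ge r)=(1+o(1))r^2/(2K)$ \citep[Theorem 3.7.1]{dembo1998}. Together with Lemma~\ref{lem:tail}, this yields $-\log\p(E_\pm)\le((1-\delta)^2+\delta^2+o(1))b$. Conditioning a protected sign to be $\pm1$ can only increase $\p(E_\pm)$. The surprisal is therefore eventually at most $b$.

Let $\bar V$ be $V$ clipped to $[-r',r']$. Consider the mechanism that outputs $1$ with probability $\frac12e^{-\lambda(r'-\bar V)/2}$, and $0$ otherwise. It is $\lambda$-DP: the likelihood ratios are at most $e^\lambda$ for output $1$ and at most $2-e^{-\lambda}\le e^\lambda$ for output $0$.

Suppose $\lambda r'\ge2\log(1/\delta)$. Output $1$ then raises the odds of $E_+$ against $E_-$ from $\delta$ to at least $1/\delta$, and it leaves the law within each event unchanged. The means of a protected sign on $E_+$ and $E_-$ are opposite, with magnitude at least $r/K=(1-\delta+o(1))\epsilon/\sqrt\tau$. Its log-odds thus change by at least $4(r/K)(1-\delta)/(1+\delta)$, which eventually exceeds $\epsilon$. So every $\epsilon$-radius is at least
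$$\frac{\epsilon r'}{2\log(1/\delta)}=\frac{\delta\sqrt\tau}{4\log(1/\delta)}\,b\sqrt{N/m}\ge c_\tau b\sqrt{n/m}.$$

\section{Complete Example Derivation}\label{apx:example}

In Example~\ref{ex:band}, Hoeffding's inequality shows that $S\le0.7n$ has probability at least $1/2$ given any one record. We may therefore take $b=1$. The crowd size is at least $(n-1)/5\ge768/\epsilon^2$, so Theorem~\ref{thm:main}(iii) gives $\rho=8+4\sqrt{5n/(n-1)}<17$.

For the comparisons, take mean $1/2$. Let $\mu_j=\theta_z(\cdot\mid X_1=j)$ and $T=\{S\ge0.9n\}$. Exchangeability gives $\p(X_1=0\mid T)\le0.1$, and so
$$\frac{\mu_0(T)}{\mu_1(T)}=\frac{\p(X_1=0\mid T)}{\p(X_1=1\mid T)}\cdot\frac{\p(Z=z\mid X_1=1)}{\p(Z=z\mid X_1=0)}\le\frac29.$$
Every coupling thus matches mass at least $\frac79\mu_1(T)>0$ in $T$ with databases having $S\le0.7n$. Hence $\Delta_z\ge n/5$.

For Laplace noise of scale $\beta$, the condition of \citet[Theorem 2]{ding2022}, also used by \citet{yang2026}, requires a coupling $\gamma$ of the two laws of $S$ with $\sum_{v'}e^{|v-v'|/\beta}\gamma(v,v')\le e^\epsilon\mu_1(S=v)$ for every $v$. Summing over $v\ge0.9n$ gives $\frac79e^{n/(5\beta)}\le e$, so $\beta\ge n/7$.

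Calibration by influence applies group privacy to a set of records containing record $1$. It requires the law of the remaining records to have a bounded likelihood ratio under the two secrets. If the set has fewer than $n/5$ records, the remaining ones can sum to exactly $0.7n$ when $X_1=0$ but not when $X_1=1$. The ratio is then infinite.

\end{document}
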